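# A Percolation Threshold for Dempster's Rule in Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*This article asks when Dempster's rule can be implemented efficiently in a network that cannot be collapsed to a tree with small nodes. We assume bounds on the number of answers to a question, the number of questions addressed by an item of evidence, and the number of items addressing a question. The reliability of an item is the mass it does not leave on the whole frame.*

*Suppose each item is retained at random with probability equal to its reliability. If the reliabilities are bounded away from one and the sizes of the resulting clusters have uniform exponential tails, then a deterministic local scheme finds the combined plausibility of a proposition about boundedly many questions to relative error ε. The number of arithmetic operations is polynomial in 1/ε and independent of both the size of the network and the amount of conflict.*

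*This gives exact thresholds. If items address at most r questions and questions are addressed by at most Δ items, the threshold reliability is 1/((Δ−1)(r−1)). On the lattices ℤᵈ, d ≥ 2, it is the critical probability of bond percolation. Below the threshold the rule can be approximated in polynomial time. Above it, approximation is NP-hard as soon as questions may have three answers. We do not settle what happens at the threshold itself.*

KEYWORDS: ***belief functions, Dempster's rule, discounting, local computation, percolation, qualitative Markov trees, approximation, computational complexity***

## INTRODUCTION

Evidence that links several questions is seldom beyond doubt. A rule may not apply, or a witness may be mistaken. The theory of belief functions expresses such doubt by leaving some mass on the whole frame, so that with some probability the item says nothing (Shafer [1]). A network of evidence may therefore be full of cycles even though the items that actually speak usually form small, isolated groups.

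Shafer, Shenoy, and Mellouli [2] showed how to implement Dempster's rule by propagation in a qualitative Markov tree. They hoped for an extension to networks, but judged that efficient computation probably needs a tree. The standard remedy is to collapse the network to a tree (Kong [3]). For questions arranged in an $n\times n$ lattice this produces a node with more than $n$ questions, however doubtful the evidence may be.

In this article we determine how much doubt is needed to do without the tree. We consider networks with bounded frames, bounded scopes, and bounded degrees. Evidence on single questions is unrestricted, and each linking item has reliability at most $p$. We show that the rule can be approximated by deterministic local computation whenever the items that speak form a subcritical percolation. For networks specified by their degrees, and for the lattices $\mathbb Z^d$ with $d\ge2$, we show that approximation is NP-hard throughout the supercritical range, provided questions may have three answers. On the square lattice, for example, the problem is polynomial for each fixed $p<1/2$ and NP-hard for each fixed $p>1/2$.

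Exact evaluation of Dempster's rule is #P-complete in general (Orponen [4]). Wilson's Monte Carlo method [5] discards conflicting trials, and in a large network all but an exponentially small fraction of trials may conflict. Moral and Wilson [6] proposed Markov chains to avoid this loss. We know of no earlier polynomial guarantee for the rule that extends to the percolation threshold. Our result is analogous to the threshold found by Weitz [7] and Sly [8] for counting weighted independent sets.

Our algorithm uses the interpolation method of Barvinok [9] and Patel and Regts [10]. The main task is to show that certain polynomials have no zeros near the unit interval. We do this with a coupling in the style of van den Berg and Maes [11]. The idea of using a coupling to make errors contract across a large ball is due to Chen et al. [12].

The next section sets out the problem and states the threshold theorem. The third section proves the absence of zeros. The fourth gives the computational scheme and joins it to propagation in trees, and the fifth proves hardness. We close by comparing the results with earlier work and stating their limits.

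## NETWORKS OF EVIDENCE

We first put Dempster's rule in a form that separates whether an item speaks from what it says. We then introduce percolation and state the main theorem.

### Items and Reliabilities

We use the multivariate formalism of [2]. Each question $v$ has a finite frame $\Theta_v$, and $\Theta$ is the product of these frames. Subsets of partial products are identified with their cylinders in $\Theta$. Belief functions are represented by independent random nonempty subsets, and all masses are rational.

Each question $v$ carries an arbitrary belief function, with random subset $R_v$. It may be vacuous, a prior distribution, or an observation.

There is also a finite set $I$ of *items*. Item $i$ bears on a nonempty set of questions, its *scope*. With probability $p_i$, its *reliability*, the item is *active* and contributes a random nonempty subset $R_i$ of the frame of its scope. Otherwise it contributes the whole frame. Any belief function with mass at least $1-p_i$ on the whole frame has this form.

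We assume that each frame $\Theta_v$ has at most $k$ elements, each scope has at most $r$ questions, each question lies in the scopes of at most $\Delta$ items, and $p_i\le p$, where $0<p<1$. These bounds are fixed, and constants may depend on them.

For $F\subseteq I$ and $A\subseteq\Theta$, set

$$\kappa_A(F)=\Pr\Big[A\cap\bigcap_v R_v\cap\bigcap_{i\in F}R_i\ne\varnothing\Big],\qquad \kappa=\kappa_\Theta .$$

Write $\lambda_i=p_i/(1-p_i)$, $\lambda^F=\prod_{i\in F}\lambda_i$, and $\lambda_*=p/(1-p)$. The probability $K$ that the evidence does not conflict and the plausibility function of the orthogonal sum are

$$K=\prod_{i\in I}(1-p_i)\sum_{F\subseteq I}\kappa(F)\lambda^F,\qquad \mathrm{Pl}(A)=\frac{\sum_F\kappa_A(F)\lambda^F}{\sum_F\kappa(F)\lambda^F}. \tag{1}$$

The normalizing constant of Dempster's rule is $1/K$. Since $\mathrm{Bel}(A)=1-\mathrm{Pl}(A^c)$, a relative approximation to plausibilities gives an additive approximation to beliefs.

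We make $I$ a graph by joining two items when their scopes meet. This is the network of families of [2], and its degree is at most $D=r\Delta$. We write $F^{\rm cl}$ for $F$ together with its neighbors, so that $|F^{\rm cl}|\le(D+1)|F|$. Two sets of items are *detached* if they are disjoint and no edge joins them.

LEMMA 1 *The function $\kappa$ has the following properties.*

1. $\kappa(\varnothing)=1$.
2. $0\le\kappa(F')\le\kappa(F)$ *whenever* $F\subseteq F'$.
3. $\kappa(F\cup F')=\kappa(F)\kappa(F')$ *whenever $F$ and $F'$ are detached.*

Proof The $R_v$ are nonempty and concern different questions, which gives statement 1. Statement 2 holds because further items can only shrink the intersection. Detached sets concern disjoint sets of questions. Their union is therefore consistent exactly when each is consistent, and these two events depend on different random subsets. ■

We call any function with these three properties *admissible*.

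### Percolation

Let $\omega$ be the random set of active items, before any conditioning. Let $C_i$ be the connected component of $i$ in $\omega\cup\{i\}$. We call the network *$s$-subcritical* if

$$\mathrm E\exp(|C_i|/s)\le2\qquad\text{for every } i\in I. \tag{2}$$

This condition involves only the scopes and reliabilities. It says nothing about the content of the evidence.

We will apply it to two classes of networks.

- The *degree class* contains all networks obeying the bounds $r$ and $\Delta$. We assume that $b=(\Delta-1)(r-1)\ge2$, and we set $p^*=1/b$.
- In the *lattice class* of dimension $d\ge2$, the questions and scopes are the vertices and edges of a finite subgraph of $\mathbb Z^d$. Here $p^*$ is the critical probability of bond percolation on $\mathbb Z^d$. For $d=2$ it is $1/2$ (see Grimmett [13]).

LEMMA 2 *In either class, if $p<p^*$, there is an $s$ for which every network in the class is $s$-subcritical.*

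Proof It suffices to show that $\Pr[|C_i|>n]$ decreases exponentially in $n$, uniformly over the class. For lattices this is the exponential decay of subcritical cluster sizes [13, Theorem 6.75].

For the degree class, explore $C_i$ one item at a time. Initially at most $D$ items await examination. An active item found later was reached through a question whose items are already listed, so it adds at most $b$ items to the list. If $|C_i|>n$, then at least $n$ of the first $D+bn$ items examined are active. Since $pb<1$, the binomial tail bound gives the result. ■

### The Threshold

THEOREM 1 *Fix one of the two classes, a bound $k$ on the frames, and a rational bound $p\in(0,1)$ on the reliabilities.*

1. *Suppose $p<p^*$ and $0<\varepsilon\le1/2$. A deterministic algorithm computes $K$ within a factor $e^{\pm\varepsilon}$ in time polynomial in the length of the input and $1/\varepsilon$. If $A$ concerns at most $r$ questions, it computes $\mathrm{Pl}(A)$ within the same factor using $\varepsilon^{-O(1)}$ arithmetic operations, whatever the size of the network.*
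2. *Suppose $p>p^*$ and $k\ge3$. It is NP-hard to distinguish $K=1$ from $K\le1/4$. Moreover, for some constant $\varepsilon_0>0$, it is NP-hard under Turing reductions to approximate the plausibility of a single answer to a single question within $\pm\varepsilon_0$, even when $K=1$. Both statements hold when all items are simple support functions and the evidence on single questions is vacuous.*

Statement 1 will follow from Lemma 2 and Theorem 3. Statement 2 will follow from Lemmas 5 and 6 and Theorem 5.

## SUBCRITICAL NETWORKS

In this section the network is $s$-subcritical and $\kappa$ is any admissible function. For $S\subseteq I$ and complex $z$, set

$$Z_S(z)=\sum_{F\subseteq S}\kappa(F)\lambda^Fz^{|F|}.$$

For $0<t\le1$, let $\mu_{S,t}$ be the distribution that gives $F\subseteq S$ the probability $\kappa(F)\lambda^Ft^{|F|}/Z_S(t)$. When $t=1$ and $\kappa$ comes from our evidence, this is the distribution of the active items of $S$ after conflict has been conditioned away. We write $S-i$ for $S\setminus\{i\}$.

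### A Coupling

Conditioning makes the items dependent. The next lemma shows that the influence of one item is nevertheless confined to an ordinary percolation cluster.

LEMMA 3 *Suppose $i\in S$ and $0<t\le1$. There are random sets $X$ and $Y$, with distributions $\mu_{S,t}$ and $\mu_{S-i,t}$ and defined jointly with $\omega$, such that $X,Y\subseteq\omega$ and $X\setminus C_i=Y\setminus C_i$.*

Proof Because $\kappa$ is decreasing, adding $j$ to a set multiplies its weight by at most $\lambda_j$. So under either distribution the probability that $j$ is present, given any information about other items, is at most $\lambda_j/(1+\lambda_j)=p_j$.

Attach independent uniform variables $\xi_j\in(0,1)$ to the items, and let $\omega=\{j:\xi_j\le p_j\}$. Examine the items of $S$ one at a time. Put $j$ in $X$ if $\xi_j$ is at most its conditional probability under $\mu_{S,t}$, given the decisions already made for $X$. Construct $Y$ in the same way from $\mu_{S-i,t}$, under which $i$ has probability zero. If the choice of the next item depends only on the variables already examined, then $X$ and $Y$ have the right distributions and lie in $\omega$.

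Begin with $i$, and explore its component $C\subseteq C_i$ in $(\omega\cap S)\cup\{i\}$. When the exploration stops, we have examined exactly $S\cap C^{\rm cl}$, and the neighbors of $C$ belong to neither $X$ nor $Y$. By multiplicativity, the remaining parts of $X$ and $Y$ both have conditional distribution $\mu_{S\setminus C^{\rm cl},t}$. All later decisions therefore agree. ■

We also need to separate the part of a configuration near a set $B\subseteq I$ from the rest. Let $\Gamma_B(F)$ be the union of the components of $F$ that meet $B$. The sets $F\subseteq S$ with $\Gamma_B(F)=\Gamma$ are obtained by adding to $\Gamma$ an arbitrary subset of $S\setminus(B\cup\Gamma^{\rm cl})$. Hence

$$Z_S(z)=\sum_\Gamma\kappa(\Gamma)\lambda^\Gamma z^{|\Gamma|}\,Z_{S\setminus(B\cup\Gamma^{\rm cl})}(z), \tag{3}$$

where $\Gamma$ ranges over the subsets of $S$ all of whose components meet $B$, including the empty set.

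Set $W_B=\sum_{j\in B}|C_j|$. If $F\subseteq\omega\cup B$, then every item of $\Gamma_B(F)$ lies in $C_j$ for some $j\in B$. Together with (2) and the convexity of the exponential, this gives

$$|\Gamma_B(F)|\le W_B,\qquad \mathrm E\exp\Big(\frac{W_B}{sn}\Big)\le2\quad\text{whenever } n\ge\max(|B|,1). \tag{4}$$

### Absence of Zeros

THEOREM 2 *There is $\delta_0>0$, depending only on $D$, $p$, and $s$, with the following property. In the open $\delta_0$-neighborhood of $[0,1]$ in the complex plane, no $Z_S$ vanishes. For each $i\in S$, the principal logarithm*

$$f_{S,i}(z)=\log\frac{Z_S(z)}{Z_{S-i}(z)}$$

*is analytic there and satisfies $|f_{S,i}(z)|\le1+\log(1+\lambda_*)$.*

Proof We treat a disk around zero first and then the rest of the interval.

**Step 1.** Set $\rho=(3\lambda_*D^22^{D+1})^{-1}$. We claim that for $|z|\le\rho$,

$$|Z_S(z)/Z_{S-i}(z)-1|\le1/2 .$$

We use induction on $|S|$, starting from $Z_\varnothing=1$. Apply (3) with $B=\{i\}$. The empty set contributes $Z_{S-i}$. The other sets $\Gamma$ are connected and contain $i$. At most $D^{2n}$ of them have $n$ items, since each is traced by a walk around a spanning tree. By induction, $|Z_{S\setminus\Gamma^{\rm cl}}/Z_{S-i}|\le2^{(D+1)|\Gamma|}$. The ratio therefore differs from one by at most $\sum_{n\ge1}3^{-n}=1/2$.

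**Step 2.** We now choose constants. Write $\|\cdot\|$ for the root mean square. By (2), $\|\,|C_i|\,\|\le2s$, and there is an integer $\ell\ge1$, depending only on $D$ and $s$, such that

$$(D+1)\,\big\|\,|C_i|\,\mathbf 1\{|C_i|>\ell\}\,\big\|\le1/16\qquad\text{for all } i. \tag{5}$$

A ball of radius $\ell$ has at most $n_0=(D+1)^\ell$ items. Set

$$\eta=\frac1{2sn_0(D+2)},\qquad\delta=\frac{\eta}{32s}.$$

Since (2) forces $s>1$, we have $\delta<\eta<1$.

Fix $t\in(0,1]$. We claim that $Z_S(te^u)\neq0$ for $|u|<\delta$, and that the analytic functions

$$h_S(u)=\log\frac{Z_S(te^u)}{Z_S(t)},\qquad h_S(0)=0,$$

satisfy

$$|h_S(u)-h_{S-i}(u)|\le\eta\qquad\text{for all } i\in S. \tag{6}$$

**Step 3.** We prove the claim by induction on $|S|$. It is trivial for the empty set. Suppose it holds for all proper subsets of $S$, and fix $i\in S$. Removing and adding items one at a time, we obtain

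$$|h_T-h_{T'}|\le\eta\,|T\triangle T'|\qquad\text{for } T,T'\subseteq S-i. \tag{7}$$

Let $B$ be the ball of radius $\ell$ around $i$. For $F\subseteq S$, set

$$T(F)=S\setminus\big(B\cup\Gamma_B(F)^{\rm cl}\big),\qquad g(F)=u\,|\Gamma_B(F)|+h_{T(F)}(u)-h_{S\setminus B}(u).$$

These are defined, because $T(F)\subseteq S\setminus B\subseteq S-i$. Take $X$ and $Y$ from Lemma 3. Applying (3) to $S$ and to $S-i$ gives

$$\frac{Z_S(te^u)}{Z_S(t)}=e^{h_{S\setminus B}(u)}\,\mathrm Ee^{g(X)},\qquad \frac{Z_{S-i}(te^u)}{Z_{S-i}(t)}=e^{h_{S\setminus B}(u)}\,\mathrm Ee^{g(Y)}. \tag{8}$$

The same function $g$ appears in both formulas because $i\in B$.

Set $J=\exp(W_B/(2sn_0))$. By (4), $\mathrm EJ^2\le2$. By (7) and (4), for $F=X$ or $F=Y$,

$$|g(F)|\le\big(\delta+(D+1)\eta\big)|\Gamma_B(F)|\le\log J .$$

It follows that

$$|\mathrm Ee^{g(Y)}|\ge1-\mathrm E(J-1)\ge2-\sqrt2. \tag{9}$$

Next we compare $g(X)$ with $g(Y)$. Since $X,Y\subseteq\omega$, each of their components lies inside $C_i$ or is disjoint from it, and those disjoint from it are the same for $X$ and $Y$. Thus $\Gamma_B(X)$ and $\Gamma_B(Y)$ agree outside $C_i$, and

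$$T(X)\triangle T(Y)\subseteq C_i^{\rm cl}\setminus B.$$

The right-hand side is empty when $|C_i|\le\ell$. By (7),

$$|g(X)-g(Y)|\le\delta|C_i|+\eta(D+1)|C_i|\,\mathbf 1\{|C_i|>\ell\}.$$

We also have $|e^{g(X)}-e^{g(Y)}|\le J\,|g(X)-g(Y)|$. The Cauchy–Schwarz inequality and (5) now give

$$|\mathrm Ee^{g(X)}-\mathrm Ee^{g(Y)}|\le\sqrt2\,(2s\delta+\eta/16)=\sqrt2\,\eta/8 .$$

By (9), the quotient $\mathrm Ee^{g(X)}/\mathrm Ee^{g(Y)}$ is within $\eta/2$ of one. So (8) shows that $Z_S(te^u)\ne0$. The principal logarithm of the quotient is analytic in $u$, vanishes at zero, and has modulus at most $\eta$. It equals $h_S-h_{S-i}$, which proves (6).

**Step 4.** The disk of Step 1 and the sets $\{te^u:|u|<\delta\}$ cover the $\delta_0$-neighborhood of $[0,1]$, where $\delta_0=\rho\delta/4$. On the disk, $Z_S/Z_{S-i}$ is within $1/2$ of one. At $te^u$, it equals the real number $Z_S(t)/Z_{S-i}(t)\in[1,1+\lambda_*]$ multiplied by $e^{h_S-h_{S-i}}$. In both cases it has positive real part, and its logarithm obeys the stated bound. ■

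The order of the choices is what makes the induction close. We first take the ball so large that the coupling rarely leaves it. Only then do we make the perturbation small compared with the size of the ball.

## LOCAL COMPUTATION

We now turn Theorem 2 into a computational scheme. Its basic step finds the effect of adding one item by combining evidence exactly in small connected subnetworks. Throughout this section $s$ is fixed and $0<\varepsilon\le1/2$.

### Computation for a Single Item

LEMMA 4 *Suppose the network is $s$-subcritical, $\kappa$ is admissible, and $\kappa(F)$ can be computed in $2^{O(|F|)}$ arithmetic operations. Then $f_{S,i}(1)$ can be computed within $\pm\varepsilon$ in $\varepsilon^{-O(1)}$ operations, using only items within distance $O(\log(1/\varepsilon))$ of $i$.*

Proof For $U\subseteq S$, define the formal power series

$$\phi_U(z)=\sum_{T\subseteq U}(-1)^{|U\setminus T|}\log Z_T(z).$$

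Regard the quantities $z\lambda_j$ as separate variables. Then $\log Z_T$ is obtained from $\log Z_S$ by setting the variables outside $T$ to zero, and $\phi_U$ collects the monomials whose set of variables is exactly $U$. So $\phi_U$ is divisible by $z^{|U|}$. It vanishes when $U$ is disconnected, since $\log Z_U$ is then a sum of two series in disjoint sets of variables. Hence

$$f_{S,i}(z)\equiv\sum\{\phi_U(z)\mid i\in U\subseteq S,\ U\text{ connected},\ |U|\le L\}\pmod{z^{L+1}}. \tag{10}$$

There are $2^{O(L)}$ such sets $U$, and they can be listed by following walks from $i$. Thus the Taylor coefficients of $f_{S,i}$ up to order $L$ cost $2^{O(L)}$ operations.

For any neighborhood of $[0,1]$, there are a number $\beta>1$ and a real polynomial $\psi$, with $\psi(0)=0$ and $\psi(1)=1$, that maps the closed disk of radius $\beta$ into that neighborhood [9, Lemma 2.2.3]. Fix such a polynomial for the neighborhood in Theorem 2. A small perturbation makes its coefficients rational.

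Write $f_{S,i}(\psi(\zeta))=\sum a_n\zeta^n$. Cauchy's estimate gives $|a_n|\le(1+\log(1+\lambda_*))\beta^{-n}$. So $a_0+\dots+a_L$ is within $\varepsilon$ of $f_{S,i}(1)$ for some $L=O(\log(1/\varepsilon))$. Because $\psi(0)=0$, these coefficients are determined by (10). ■

### Computation of Plausibilities

THEOREM 3 *In an $s$-subcritical network with fixed bounds $k,r,\Delta$ and $p<1$, the number $K$ can be computed within a factor $e^{\pm\varepsilon}$ in deterministic time polynomial in the length of the input and $1/\varepsilon$. If $A$ concerns at most $r$ questions, then $\mathrm{Pl}(A)$ can be computed within the same factor in $\varepsilon^{-O(1)}$ arithmetic operations, using only evidence within distance $O(\log(1/\varepsilon))$ of those questions.*

Proof A set $F$ of items involves at most $r|F|$ questions, and each belief function has boundedly many focal elements. So $\kappa(F)$ and $\kappa_A(F)$ can be computed by enumeration in $2^{O(|F|+1)}$ operations, and Lemma 4 applies. The rational numbers that occur have polynomial length.

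Adding the items one at a time expresses $\log Z_I(1)$ as a sum of $|I|$ values $f_{S,i}(1)$. We compute each within $\varepsilon/(2|I|)$ and obtain $K$ from (1).

For the plausibility, let $B$ be the set of items whose scopes meet the questions in $A$. Then $|B|\le D$. If $\Gamma=\Gamma_B(F)$, the argument of Lemma 1 gives $\kappa_A(F)=\kappa_A(\Gamma)\kappa(F\setminus\Gamma)$. Hence

$$\mathrm{Pl}(A)=\sum_\Gamma\kappa_A(\Gamma)\lambda^\Gamma\,\frac{Z_{I\setminus(B\cup\Gamma^{\rm cl})}(1)}{Z_I(1)}, \tag{11}$$

with $\Gamma$ ranging as in (3).

We next show that large sets $\Gamma$ may be dropped. For every $F$,

$$\kappa_A(F)\le\kappa_A(F\setminus B)=\kappa_A(\varnothing)\,\kappa(F\setminus B).$$

By Lemma 3, a set with distribution $\mu_{I\setminus B,1}$ can be realized inside $\omega$. Summing separately over $F\cap B$ and $F\setminus B$, and using (4), we find that the terms of (11) with $|\Gamma|>L$ total at most

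$$\kappa_A(\varnothing)\,\frac{Z_{I\setminus B}(1)}{Z_I(1)}\;(1+\lambda_*)^D\,\Pr[W_B>L].$$

The first two factors form the term of (11) with $\Gamma=\varnothing$, and $\Pr[W_B>L]\le2e^{-L/(sD)}$. So for some $L=O(\log(1/\varepsilon))$, the omitted terms total at most $\varepsilon\,\mathrm{Pl}(A)/4$.

Each remaining $\Gamma$ is a union of at most $D$ connected sets that meet $B$, so there are $2^{O(L)}$ terms. The logarithm of each ratio in (11) is minus a sum of $O(L)$ values $f_{S,i}(1)$, and Lemma 4 gives it within $\varepsilon/4$. The terms are nonnegative, so their sum has the required relative accuracy. ■

No lower bound on $K$ was used. A separate processor at each question can run the computation, and none needs to know the size of the network.

### Trees with Large Nodes

Evidence of high reliability, including categorical relations, may be needed in some parts of a problem. The next theorem joins our scheme to propagation in a tree. Only the small separators and certain designated questions are treated by enumeration, so the nodes themselves may be arbitrarily large.

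THEOREM 4 *Fix $k,r,\Delta,s,w$ and $p<1$. Suppose each node $\tau$ of a rooted tree has a set $V_\tau$ of questions with at most $k$ answers each, the nodes containing any given question form a subtree, and each belief function is assigned to a node containing its scope. Suppose each $V_\tau$ contains a set $H_\tau$ of at most $w$ questions, its hubs, such that:*

1. *Every question that $\tau$ shares with its mother is in $H_\tau$.*
2. *Each daughter shares with $\tau$ at most one question outside $H_\tau$.*
3. *The belief functions at $\tau$ that involve two or more questions outside $H_\tau$ form an $s$-subcritical network, with bounds $r,\Delta,p$, once $H_\tau$ is erased from their scopes.*

*The other belief functions are arbitrary. Then the probability $K$ of no conflict can be computed within a factor $e^{\pm\varepsilon}$ in deterministic time polynomial in the length of the input and $1/\varepsilon$. If $K>0$, the same holds for $\mathrm{Pl}(A)$ whenever $A$ concerns only the hubs and at most one other question of a single node.*

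Proof It suffices to compute $K$, since adding $A$ as categorical evidence changes $K$ to $K\,\mathrm{Pl}(A)$.

We allow unnormalized mass functions on nonempty sets. Then $K$ is the sum of the products of the masses over all consistent choices of focal elements. Fixing the choices for all but one mass function shows that $K$ is a nonnegative linear combination of that function's plausibilities. Hence relative errors in those plausibilities cause no larger relative error in $K$.

We remove leaves one at a time. At a leaf $\tau$, normalize the mass functions and record the constants; if one is zero, then $K=0$. Let $M$ be the random set of configurations of $H_\tau$ that extend to a point in all the focal elements chosen at $\tau$. Replace the evidence at $\tau$ by the masses $\Pr[M=E]$, $E\ne\varnothing$, multiply by the recorded constants, and project to the questions shared with the mother. This is the propagation step of [2]. It preserves $K$, because the other questions of $V_\tau$ occur nowhere else. By condition 2, the new mass function involves at most one question that is not a hub of the mother. At the root, the total mass is $K$.

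It remains to approximate one such step. Consider the commonality $Q(E)=\Pr[M\supseteq E]$ for nonempty $E$. Evidence involving only hubs contributes a factor that we compute exactly. For each other question $v$, intersect the random subsets that involve only $v$ and hubs. This is an exact computation on a bounded frame.

For a set $F$ of the items in condition 3, let $\kappa^E(F)$ be the probability that every element of $E$ extends to a point in all these intersections and in the $R_i$, $i\in F$. Once the hubs are fixed, the extension problem splits over the components of $F$ and the remaining questions, and different parts use independent random subsets. In particular, $\kappa^E(\varnothing)$ is a product with one factor for each question. If it is zero, then $Q(E)=0$. Otherwise $\kappa^E/\kappa^E(\varnothing)$ is admissible and can be evaluated in $2^{O(|F|)}$ operations. Lemma 4 then gives $Q(E)$ to any relative error $\gamma$, just as it gave $K$ in Theorem 3.

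Let $N=k^w$. Möbius inversion gives the mass of $E$ with error at most $2^N\gamma Q(E)$, since $Q(E')\le Q(E)$ for $E'\supseteq E$. Replacing negative results by zero does not increase this error. Also $Q(E)\le\Pr[M\cap E''\neq\varnothing]$ whenever $E$ meets $E''$. So every plausibility has relative error at most $4^N\gamma$, and projection preserves this bound. We take $\gamma$ to be a small constant times $\varepsilon$ divided by the number of nodes.

Finally, we round each unnormalized mass down to a multiple of a power of two comparable to $\gamma$ times its unnormalized commonality. This adds a relative error $O(\gamma)$ to the plausibilities. A positive commonality is at least the product of the least positive masses entering it. The lengths of the numbers therefore add along the tree and remain polynomial. ■

When $H_\tau=V_\tau$ at every node, this is propagation in a multivariate Markov tree with bounded nodes. When there is one node and no hubs, it is the computation of $K$ in Theorem 3.

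## SUPERCRITICAL NETWORKS

Above the threshold, unreliable items can be assembled into wires that are almost certain to work. We first construct the material for such wires in both classes. We then use the wires to lay out an NP-complete problem.

### Block Systems

Let each item be active with probability $p$. A *cluster* of questions is a maximal set joined by chains of active items.

A *block system* is an infinite arrangement of questions and scopes, periodic under $\mathbb Z^2$ and covered by the translates $\Lambda_q$, $q\in\mathbb Z^2$, of a finite set of questions. It comes with a rule that looks only at the items whose scopes lie in $\Lambda_q$ and declares the block $q$ *good* or *bad*. We require the following.

1. $\Lambda_q$ and $\Lambda_{q'}$ are disjoint when $\|q-q'\|_\infty\ge3$.
2. A good block has a nonempty *core*, a subset of $\Lambda_q$ whose questions are joined by active items with scopes in $\Lambda_q$.
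3. The cores of horizontally or vertically adjacent good blocks intersect.
4. Each block is bad with probability at most $16^{-9}$.

Among any $n$ distinct blocks, at least $n/9$ are congruent modulo 3, and these are independent. So

$$\Pr[n\text{ given distinct blocks are all bad}]\le16^{-n}. \tag{12}$$

LEMMA 5 *If $d\ge2$ and $p$ exceeds the critical probability of $\mathbb Z^d$, then $\mathbb Z^d$ contains a block system.*

Proof We use a standard theorem ([13, Section 7.4]; Penrose and Pisztora [14]). With probability tending to one as $n\to\infty$, the active edges in $[-n,n]^d$ form a cluster joining every pair of opposite faces, and no other cluster of diameter at least $n$ in the maximum norm.

Take the translates of this box by $n(q,0,\dots,0)$. Call a block good when the event occurs, and let its core be the crossing cluster. For adjacent good blocks, the core of the first contains a path across their overlap. This path has diameter at least $n$, so it also lies in the core of the second. Requirement 1 is immediate, and requirement 4 holds for large $n$. ■

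LEMMA 6 *If $pb>1$, then there is a block system obeying the bounds $r$ and $\Delta$.*

Proof We use a random construction and an exploration of the kind used by Molloy and Reed [15]. Choose $\alpha\in(0,1)$ so that $(1-\alpha)(pb-1)>\alpha r$. For a large multiple $P$ of $4r$, take $P$ questions called *ports* and $N=r\lceil P/\alpha\rceil$ *ordinary* questions. Give each port one slot and each ordinary question $\Delta$ slots. Partition the slots uniformly at random into groups of $r$. Each group is an item, and the owners of its slots form its scope.

Explore the clusters as follows. A slot is *pending* if it is unused and its owner has been discovered. If no slot is pending, restart by discovering an ordinary question with no used slot. In each step, take a pending slot, reveal its $r-1$ partners, and reveal whether their item is active. If it is, discover the owners of the partners. Run this process for $m=P/(2r)$ steps, during which at most $P/2$ slots are used.

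Each partner belongs to a port, or to a question with a used slot, with conditional probability at most

$$\frac{P+\Delta P/2}{\Delta N}\le\frac{\alpha}{r}.$$

So with conditional probability at least $1-\alpha$, the partners belong to distinct new ordinary questions. The number of pending slots then changes by $b-1$ if the item is active and by $-1$ otherwise. In every case the change lies between $-r$ and $b-1$. By the choice of $\alpha$, its conditional expectation is bounded below by a positive constant. Each step also discovers a port with conditional probability at least $pP/(2(\Delta N+P))$, which is bounded below as well.

By Azuma's inequality, with probability tending to one, the sum of the changes is positive at all times from $m/2$ to $m$, and the last $m/2$ steps discover at least $cP$ ports, for a constant $c>0$. No restart occurs during these steps, so these ports lie in one cluster. By averaging, we can fix the partition of the slots so that, with probability tending to one over the activities alone, some cluster has at least $cP$ ports. Call a cluster with the most ports the *main cluster*, breaking ties by a fixed rule.

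Place a copy of this network at each point of $\mathbb Z^2$. Arrange the ports in four lists of equal length, called east, west, north, and south, using the same lists in every copy. Add an item linking the $j$th east port of each copy to the $j$th west port of the next copy, and do likewise vertically. The bounds $r$ and $\Delta$ still hold.

Suppose the lists are random. Given the main clusters of two adjacent copies, reveal the first $\lfloor cP/4\rfloor$ links between them in turn. Each is active and joins the two main clusters with conditional probability at least $p(c/2)^2$. So the main clusters are joined with probability tending to one. By averaging again, we can fix the lists so that this holds for both horizontal and vertical neighbors.

Let $\Lambda_q$ consist of the copy at $q$ and its four neighbors. Call $q$ good if its main cluster is joined by an active link to each of theirs, and let the core be the union of the five main clusters. Requirements 1–3 are immediate, and requirement 4 holds for large $P$. ■

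In both lemmas the block is a finite object depending only on $p$ and the class. It can therefore be built into a deterministic reduction.

### The Reduction

A *grid problem* consists of finitely many points $x\in\mathbb Z^2$, each with a domain of at most three values, and constraints on some pairs of adjacent points. The constraint on $x$ and $y$ says that the value at $x$ lies in a given set $A_{xy}$ if and only if the value at $y$ lies in a given set $A_{yx}$.

It is NP-complete to decide whether a grid problem has a solution. Indeed, Moore and Robson [16] showed that positive one-in-three satisfiability is NP-complete when the graph of variables and clauses is cubic and planar. Such a graph can be drawn in polynomial time with its edges as internally disjoint grid paths (Valiant [17]). Give each clause the domain $\{1,2,3\}$, naming its one true variable. Give the variables and the interior points of paths the domain $\{0,1\}$. Constraints of the stated form then carry the truth values along the paths.

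THEOREM 5 *Fix a rational $p\in(0,1)$ and a block system for $p$. Both hardness assertions in statement 2 of Theorem 1 hold for its finite subnetworks, with frames of size at most three and simple support functions as the only evidence.*

Proof Take a grid problem with $n$ points, and set $\ell=n+3$.

**Step 1.** We construct the evidence. Give each question a *location*, a block $q$ with the question in $\Lambda_q$. The *cell* of a grid point $x$ consists of the questions located in $4\ell x+[-2\ell,2\ell)^2$. Their frame is the domain of $x$.

Keep the items whose scopes lie in one cell, or in two cells joined by a constraint. Each puts mass $p$ on a focus and mass $1-p$ on the whole frame. Within one cell, the focus says that all questions in the scope have the same answer. Across cells $x$ and $y$, it says that the following statements are all true or all false: "the answer is in $A_{xy}$," for each question of the scope in cell $x$, and "the answer is in $A_{yx}$," for each one in cell $y$.

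The network has polynomial size. A solution of the grid problem, copied to all the questions of each cell, lies in every focal element.

**Step 2.** We show that the active items usually enforce the grid problem. Let $\Sigma_x=4\ell x+[-\ell,\ell]^2$. For each constraint, let $\Sigma_{xy}$ be the smallest rectangle containing $\Sigma_x$ and $\Sigma_y$. By requirement 1, blocks in $\Sigma_x$ contain only questions of cell $x$, and blocks in $\Sigma_{xy}$ contain only questions of cells $x$ and $y$.

Let $\mathcal E$ be the event that paths of good blocks cross each square in both directions and each rectangle in the long direction. If a crossing is missing, planar duality gives a path of $2\ell+1$ distinct bad blocks, with diagonal steps allowed, starting on a specified side. There are at most $4n$ crossings to consider, so (12) gives

$$\Pr[\text{not }\mathcal E]\le4n(6\ell+1)\,8^{2\ell}\,16^{-2\ell-1}\le1/4 .$$

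On $\mathcal E$, all crossings of $\Sigma_x$ belong to one component of the good blocks in that square. Call the union of the cores of this component the *anchor* of $x$. An assignment that satisfies all active items is constant on each anchor. The crossing of $\Sigma_{xy}$ joins the two anchors by active items in the two cells, and each of these items preserves the truth value of the statements in Step 1. So the values on the anchors solve the grid problem.

Thus $K=1$ if the grid problem has a solution, and $K\le1/4$ if it has none. This proves the first assertion.

**Step 3.** We find a question that lies in the anchor with constant probability. Suppose the center of $\Sigma_x$ is not joined to the left side by good blocks within the square. By planar duality, some diagonally connected set of bad blocks meets every path in the square from the center to that side. It meets the straight path at some distance $j\ge0$ from the center. It also meets the path that runs up to the top and then left. So it contains a path of $j+1$ distinct blocks starting at the first meeting point. The probability of this is at most

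$$\sum_{j\ge0}8^j16^{-j-1}=1/8.$$

The same holds for the right side. With probability at least $1/2$, therefore, $\mathcal E$ occurs and the central block is good with its core in the anchor. Hence for some question $v$ of that block, the probability that $\mathcal E$ occurs and $v$ is in the anchor is at least $\theta=1/(2|\Lambda_0|)$.

**Step 4.** Suppose the grid problem has a solution, so that $K=1$. If some solution gives $x$ the value $a$, then the answer $a$ has plausibility one at every question of cell $x$. If none does, then it has plausibility at most $1-\theta$ at the question $v$ of Step 3. Approximating within $\varepsilon_0=\theta/3$ at every question of the central block tells us which case holds.

This test decides an arbitrary grid problem. Start with no constraints and add them one at a time. Before adding a constraint on $x$ and $y$, find the values that $x$ can take in a solution of the current problem. For each, restrict the domain of $x$ to that value and find the values that $y$ can take. This shows whether the new constraint leaves a solution; if it does not, stop. Every problem submitted to the test has a solution, so every network submitted has $K=1$. ■

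This completes the proof of Theorem 1.

## THE SCOPE OF THE RESULTS

We conclude by relating the results to work outside the theory of belief functions and by noting what remains open.

EARLIER METHODS Step 1 of Theorem 2 is a standard argument for polymer models. Algorithms based on it, such as those of Helmuth et al. [18], handle sufficiently small reliabilities. Their convergence criteria require at least that the sum of $\lambda^\Gamma$ over connected sets through an item stay bounded, and this fails before the percolation threshold is reached.

Comparisons with independent percolation have long been used to prove uniqueness of Gibbs states ([11]; Newman [19]). The algorithm of Chen et al. [12] applies to spin systems that admit good couplings under every partial assignment. Our distributions need not satisfy that hypothesis: conflict can involve arbitrarily distant items, and fixing many items to be active can make the rest supercritical. The induction in Theorem 2 avoids this by passing only to subnetworks obtained by deletion.

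On the side of hardness, Bennett et al. [20] showed that several NP-hard problems remain hard after random deletions. Theorem 5 and Lemmas 5 and 6 give such robustness with fixed degrees, all the way down to the critical probability.

THE BAYESIAN CASE Suppose $r=2$ and each question carries a probability distribution. The orthogonal sum is then a Markov random field whose pairwise factors lie in $[1-p,1]$. Changing one factor within this range changes a conditional distribution by at most $p/(2-p)$ in total variation. Gibbs sampling therefore mixes rapidly when $p<2/(\Delta+1)$, by path coupling (Bubley and Dyer [21]).

For $\Delta\ge4$ and $k\ge3$, this leaves an interval

$$\frac1{\Delta-1}<p<\frac2{\Delta+1}$$

in which marginals can be approximated by randomized computation in polynomial time when priors are supplied, while approximating plausibilities is NP-hard when the priors are replaced by vacuous belief functions.

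PARTITIONS Theorem 2 and Lemma 4 use only the admissibility of $\kappa$. They therefore apply in the partitive formalism to any subcritical network of partitions, of bounded degree, in which the common refinements of detached groups are qualitatively independent. Lemma 4 requires in addition that $\kappa(F)$ be computable in $2^{O(|F|)}$ operations.

LIMITS The exponent in our running time depends on the fixed parameters, and the bound we obtain is very large near the threshold. We have not determined the complexity at $p=p^*$, nor above the threshold when every question has only two answers.

The hardness result concerns the worst evidence in each class. Special networks, such as those of Theorem 4, remain tractable above the threshold, and so can special kinds of evidence. If every item asserts that two questions agree, for example, the belief that two given questions agree is a two-terminal reliability, for which Feng et al. [22] give a randomized approximation scheme at all reliabilities.
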